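# THE EXTRAPOLATION HORIZON OF THE SQUARED EXPONENTIAL PRIOR WITH INVERSE GAMMA BANDWIDTH

Claude

*Autonomous unpublished manuscript*

The squared exponential prior with inverse Gamma bandwidth is known to recover an analytic function at almost the parametric rate on the cube that contains the observations. We determine how far outside the cube the posterior continues to contract, in regression, classification and density estimation, for observations that are spread over the cube. An entire function is recovered at rate $n^{-1/2+o(1)}$ on every compact set. Any other analytic function is recovered at polynomial rates on a bounded region, which we compute. Along a subsequence of sample sizes, and along the full sequence for rational functions, the exponents of these rates are exact, and at every point outside the closure of the region the marginal posterior returns to the prior. With a rational quadratic field instead, functions with exponentially decaying Fourier transform are recovered at a polynomial rate on every compact set.

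**1. Introduction.** Let $W$ be the centered Gaussian field on $\mathbb R^d$ with covariance

$$EW_xW_{x'}=\exp(-|x-x'|^2),\tag{1.1}$$

and let $A^d$ be an independent Gamma variable. Van der Vaart and van Zanten [15] proved that the law of $x\mapsto W_{Ax}$ is an adaptive prior for a function observed on a cube $T$. In particular, they obtained the rate $n^{-1/2}$, up to a logarithmic factor, for classes $\mathcal A^{\gamma,r}$ of infinitely smooth functions on $\mathbb R^d$.

Their results concern the error on $T$. However, both the prior and the true function $w_0$ are defined on the whole space, and for $r\ge1$ the function $w_0$ is analytic, so that the data identify it everywhere. In this paper we ask how far beyond $T$ their contraction theorems extend.

The answer is decided by the bandwidth. A singularity of $w_0$ in $\mathbb C^d$ forces $A^2$ to grow like $\log n$, at least along a subsequence. At this order the growing precision of the data balances the shrinking correlation length, and information travels a fixed, positive distance. We find the constant in the growth of $A^2$ and the bounded region that the information reaches. We call the boundary of this region the *horizon*.

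Runge's function $1/(b^2+x^2)$ illustrates the result. For small $b$ the horizon lies at distance about $4b/\pi$ from the interval of observation. Before the horizon the posterior contracts at a polynomial rate. Beyond it the posterior of $W_{Ax}$ tends to the standard normal distribution. This failure is due to the prior: another field covered by [15], with the same bandwidth distribution, recovers this function at every real point.

Earlier lower bounds for Gaussian and rescaled Gaussian priors, such as [4] and [5], concern the domain of the observations. For a fixed bandwidth it is known that the conditional variance of the field (1.1) can tend to zero far from the design; see [9, 16, 18]. Karvonen and Oates [9] argue, from bounds for noiseless data, that tuning the bandwidth does not prevent this. We show that for noisy data and a random bandwidth the outcome depends on whether $w_0$ is entire. One-sided bounds on estimated bandwidths, for noiseless observations of certain entire functions of one variable, are given in [12]. Optimal power laws for analytic continuation within a known class are found in [6] and [7], and potential theory is applied to Gaussian interpolation with a fixed bandwidth in [11]. We know of no earlier result that locates the horizon, or the limit of $A^2/\log n$.

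Several of our tools are borrowed. The complex description of the reproducing kernel Hilbert space comes from [1] and [14]. The combination of plurisubharmonic envelopes with Hörmander's estimate is standard for weighted polynomials and for the Bernstein–Walsh–Siciak theorem; see [3] and [10]. Locating a hyperparameter by comparing prior masses is in the spirit of [4, 5, 13]. Here the comparison must separate bandwidths whose ratio is arbitrarily close to one, which we achieve with a determinant inequality.

Section 2 contains the statistical results and Section 3 the two theorems on rescaled fields behind them. The proofs are in Sections 4–6.

1.1. *Notation.* We take $T=[-1/2,1/2]^d$, write $\|\cdot\|_T$ for the uniform norm on $T$, and put $L=\log n$ and $W^a_x=W_{ax}$. For $z=x+iy\in\mathbb C^d$ let
$$z^2=\sum_j z_j^2,\qquad Q(z)=2|y|^2,\qquad\text{so that}\qquad |e^{-z^2}|=e^{Q(z)-|z|^2}.$$
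We abbreviate plurisubharmonic to psh. As in [15], $\mathcal A^{\gamma,r}$ consists of the functions on $\mathbb R^d$ whose Fourier transform satisfies $\int e^{\gamma|\lambda|^r}|\hat f(\lambda)|^2d\lambda<\infty$. The positive constants $c,C$ do not depend on $n$ or the bandwidth, and may change from line to line.

**2. Main results.** The prior $\Pi$ is the law of $(A,w)$, where $w=W^A$ is viewed as a function on $\mathbb R^d$. Except in Section 2.4 the field is (1.1). The posterior is denoted by $\Pi_n$, and limits of posterior probabilities are in probability under the true distribution. Throughout, $w_0:T\to\mathbb R$ extends holomorphically to a neighborhood of $T$ in $\mathbb C^d$.

2.1. *Statistical settings.* The results hold in each of the three settings of [15], with a condition that spreads the observations over $T$.

- *Regression.* We observe $Y_i=w_0(x_i)+\varepsilon_i$, with independent $N(0,\sigma_0^2)$ errors and fixed $x_i\in T$. For some $c,\kappa>0$ and all large $n$, every subcube of side $l\ge n^{-\kappa}$ contains at least $cnl^d$ design points. Either $\sigma_0$ is known, or $\sigma$ has an independent prior on a compact interval in $(0,\infty)$ containing $\sigma_0$, with density bounded away from zero.
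- *Classification.* We observe i.i.d. pairs with $P(Y_i=1\mid X_i)=\Psi(w_0(X_i))$, for the logistic or probit link $\Psi$. The $X_i$ take values in $T$ and have a density bounded away from zero.
- *Density estimation.* We observe a sample from the density $e^{w_0}$ on $T$, modeled by $e^w/\int_Te^w$.

Put $\bar w=w-\log\int_Te^w$ in the third setting and $\bar w=w$ in the other two. Thus $\bar w$ is the quantity that estimates $w_0$.

2.2. *The horizon.* For $t>0$ define

$$V_t(z)=\sup\{v(z):\ v\text{ psh on }\mathbb C^d,\ v\le Q,\ v\le-t\text{ on }T\},\tag{2.1}$$

and let $D_t=\{V_t<0\}$ and $H_t=D_t\cap\mathbb R^d$. By Lemma 4.1 the $D_t$ are bounded domains that increase from $T$ to $\mathbb C^d$. Set
$$\tau=\sup\{t:\ w_0\text{ extends holomorphically to }D_t\}\in(0,\infty].$$
The extension is unique and is again denoted by $w_0$. We have $\tau=\infty$ exactly when $w_0$ is entire. For $\tau<\infty$ put
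$$\rho(x)=-\frac{V_\tau(x)}{2\tau},\qquad x\in\mathbb R^d.$$
This continuous function equals $1/2$ on $T$, lies in $(0,1/2)$ on $H_\tau\setminus T$, and vanishes elsewhere. For $\tau=\infty$ put $H_\tau=\mathbb R^d$ and $\rho\equiv1/2$.

THEOREM 2.1. *In each setting of Section 2.1 the following holds for every $\epsilon>0$.*

(i) *For every compact $K\subset H_\tau$,*
$$\Pi_n\bigl(|\bar w(x)-w_0(x)|\le n^{-\rho(x)+\epsilon}\text{ for all }x\in K\bigr)\to1.$$

*If $\tau<\infty$, then there is a deterministic infinite set $\mathcal N\subset\mathbb N$, not depending on $\epsilon$ or $x$, such that along $\mathcal N$:*

(ii) $\Pi_n\bigl(|A^2/\log n-1/(2\tau)|>\epsilon\bigr)\to0$.

(iii) *For every real $x\notin T$,*
$$\sup_{\theta\in\mathbb R}\Pi_n\bigl(|\bar w(x)-\theta|\le n^{-\rho(x)-\epsilon}\bigr)\to0.$$

(iv) *For every real $x\notin\overline{H_\tau}$ the posterior law of $w(x)$ converges weakly to $N(0,1)$, and*
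$$\sup_{\theta\in\mathbb R}\Pi_n\bigl(|\bar w(x)-\theta|\le\epsilon\bigr)\le\epsilon+o_P(1).$$

*If $w_0$ is a rational function, then one can take $\mathcal N=\mathbb N$.*

The lower bounds (iii) and (iv) hold around every center, including the posterior mean. By (i) and (iii), the spread of the posterior and its distance to the truth have the same exponent on $H_\tau\setminus T$, along $\mathcal N$. On the horizon $\partial H_\tau$ itself (iii) excludes every polynomial rate, but we do not decide consistency there.

2.3. *Explicit form.* For $\ell>0$, with sums over the odd positive integers $k$, define
$$m=\Bigl(2\sum\frac1{\sinh^2k\ell}\Bigr)^{-1},\qquad t(\ell)=m^2\sum\frac{2k\ell\coth k\ell-1}{\sinh^2k\ell},\qquad R(\ell)=m\sum\frac1{1+\cosh k\ell}.$$

THEOREM 2.2. *The functions $t(\cdot)$ and $R(\cdot)$ are increasing bijections of $(0,\infty)$. Define $\vartheta$ by $\vartheta(R(\ell))=t(\ell)$, and $\vartheta=0$ on $(-\infty,0]$. Then, for every $d\ge1$ and $t>0$,*
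$$H_t=\Bigl\{x\in\mathbb R^d:\ \sum_{j=1}^d\vartheta\bigl(|x_j|-\tfrac12\bigr)<t\Bigr\}.$$
*Furthermore, $\vartheta(u)\sim\pi^2u^2/2$ as $u\downarrow0$.*

For the classes of [15] this gives a threshold at $r=1$. Let $f_b(x)=\prod_j(b^2+x_j^2)^{-1}$, which belongs to $\mathcal A^{\gamma,1}$ for $\gamma<2b$.

COROLLARY 2.3. *If $w_0\in\mathcal A^{\gamma,r}$, then $\tau=\infty$ for $r>1$, and $\tau\ge2\gamma^2$ for $r=1$. If $w_0=\bar f_b$, then $\tau<\infty$, and $\tau\sim8b^2$ as $b\downarrow0$. For this $w_0$, given $\epsilon>0$ and sufficiently small $b$, the posterior contracts at a polynomial rate at all points within distance $(4/\pi-\epsilon)b$ of $T$, and is inconsistent at all points farther than $(4/\pi+\epsilon)b$ from $T$.*

2.4. *A field without horizon.* The rational quadratic covariance

$$EW_xW_{x'}=(1+|x-x'|^2)^{-(d+1)/2}\tag{2.2}$$

has spectral density proportional to $e^{-|\lambda|}$. It satisfies the conditions of Theorem 3.1 in [15], and hence also gives adaptation on $T$.

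THEOREM 2.4. *Let $W$ have covariance (2.2), and let $w_0=\bar f$ for some $f\in\mathcal A^{\gamma,1}$ and $\gamma>0$. In each setting of Section 2.1, for every compact $K\subset\mathbb R^d$ there is $c>0$ such that $\Pi_n(\sup_K|\bar w-w_0|>n^{-c})\to0$.*

**3. Rescaled Gaussian fields in the complex domain.** In this section $W$ is the field (1.1). For $s>0$ let
$$\|h\|_s^2=(2s/\pi)^d\int_{\mathbb C^d}|h|^2e^{-2sQ},$$
and let $\mathbb F_s$ be the space of entire functions for which this is finite. Multiplication by $e^{sz^2}$ identifies $\mathbb F_s$ with the Fock space of [1] with weight $e^{-2s|z|^2}$. Consequently the functions
$$e_k(z)=e^{-sz^2}(2s)^{|k|/2}z^k/\sqrt{k!},\qquad k\in\{0,1,\ldots\}^d,$$
form an orthonormal basis, where $|k|=\sum k_j$. The reproducing kernel is $e^{-s(z-\bar\zeta)^2}$, and

$$|h|\le\|h\|_s\,e^{sQ},\qquad h\in\mathbb F_s.\tag{3.1}$$

For $s=a^2$ we can write $W^a=\sum\xi_ke_k$ with independent standard normal $\xi_k$. The reproducing kernel Hilbert space of $W^a$ consists of the elements of $\mathbb F_s$ that are real on $\mathbb R^d$. We call these elements *real*.

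Applying (2.1) to $s^{-1}\log(|h|/M)$ shows that, for entire $h$,

$$|h|\le Me^{sQ}\ \text{ and }\ \|h\|_T\le Me^{-st}\quad\Longrightarrow\quad|h|\le Me^{sV_t}.\tag{3.2}$$

The first theorem gives an approximation property and shows that (3.2) is sharp at real points outside $T$.

THEOREM 3.1. *Fix $t,\epsilon>0$. In each of the following cases a real $h\in\mathbb F_s$ with the stated properties exists for all sufficiently large $s$.*

(a) *If $t<\tau$: $\|h\|_s^2\le Cs^d$, $\|h-w_0\|_T\le e^{-st}$, and $|h-w_0|\le e^{s(V_t+\epsilon)}$ on $H_t$.*

(b) *If $x\in\mathbb R^d\setminus T$: $\|h\|_s=1$, $\|h\|_T<e^{-st}$, and $h(x)>e^{s(V_t(x)-\epsilon)}$.*

(c) *If $x\in\mathbb R^d\setminus H_{t'}$ for some $t'>t$: $\|h\|_s=1$, $\|h\|_T<e^{-st}$, and $h(x)>1-e^{-cs}$.*

Since the inequalities in (b) and (c) are strict, $h$ can be chosen among the normalized finite rational combinations of the $e_k$, and hence measurably in $s$.

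The second theorem implies that the posterior avoids values of $A$ that are larger than (a) requires.

THEOREM 3.2. *Let $0<t<\tau$, let $\delta_n=L^Mn^{-1/2}$ for a fixed $M\ge0$, and let $p_n=P(\|W^A-w_0\|_T\le2n^{-1/2})$. For large $n$,*
$$p_n\ge e^{-CL^{d+1}},\qquad\sup_{a^2\ge L/(2t)}P(\|W^a\|_T\le2\delta_n)\le e^{-cL^{d+1}}p_n.$$

**4. Auxiliary results.** We start with the two-constants inequality. Let $O\subset\mathbb C$ be an open disc or rectangle containing $[-1/2,1/2]$. Let $\omega$ be the continuous function that equals 1 on this segment, vanishes on $\partial O$, and is harmonic in between. If $v$ is psh with $v\le M$ on $O^d$ and $v\le M'\le M$ on $T$, then the maximum principle, applied in one variable at a time, gives

$$v(z)\le M-(M-M')\prod_j\omega(z_j),\qquad z\in O^d.\tag{4.1}$$

We call the functions $v$ in (2.1) *competitors*, and write $U_t=Q-V_t$.

LEMMA 4.1. *Let $0<t<t'$.*

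(a) *We have $V_t=-t$ on $T$, and on $\mathbb C^d$*
$$0\le U_t\le\bigl(t-\operatorname{dist}(\cdot,T)^2\bigr)_+,\qquad V_t\ge\sqrt{8t}\,|y|-t,\qquad0\le V_t-V_{t'}\le t'-t.$$

(b) *There is $\eta>0$ such that $U_t(z)\le U_{t'}(z+\zeta)$ for all $z$ and all $|\zeta|\le\eta$. The function $V_t$ is continuous and psh.*

(c) *The set $D_t$ is bounded, open, connected and invariant under conjugation. Moreover, $\overline{D_t}\subset D_{t'}\subset\sqrt{t'/t}\,D_t$.*

(d) *As $t\to\infty$, $V_t/t\to-1$ locally uniformly.*

PROOF. (a) For every $z_0$ the pluriharmonic function $Q(z)-|z-z_0|^2-(t-\operatorname{dist}(z_0,T)^2)_+$ is a competitor. So is $\sqrt{8t}|y|-t=Q-2(|y|-\sqrt{t/2})^2$. Subtracting $t'-t$ turns a competitor for $t$ into one for $t'$. These facts and the definition give (a).

(b) By (4.1), all competitors $v$ for $t'$ satisfy $v\le-t$ within some common distance $\eta$ of $T$. Since $Q(z+\zeta)-Q(z)$ is affine in $z$, the function $v(z+\zeta)-Q(z+\zeta)+Q(z)$ is a competitor for $t$. This proves the inequality. With (a) it gives $|U_t(z)-U_t(z+\zeta)|\le t'-t$ for $|\zeta|\le\eta$. Thus $V_t$ is continuous, and a continuous supremum of psh functions is psh.

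(c) Boundedness, openness and symmetry are now clear. Suppose that a component of $D_t$ misses $T$, and replace $V_t$ by 0 on that component. The new function is continuous and satisfies the local submean inequality at every point. It is therefore a competitor that exceeds $V_t$ somewhere, which is impossible. As $T$ is connected, so is $D_t$.

The competitor $(t/t')V_{t'}+(1-t/t')Q$ shows that $U_{t'}\ge(t'/t)U_t$. If $z\in\overline{D_t}$ is not real, then $U_t(z)\ge Q(z)>0$, and so $U_{t'}(z)>Q(z)$. If it is real, apply (b) at a nearby point of $D_t$ to get $U_{t'}(z)>0=Q(z)$. In both cases $z\in D_{t'}$. The last inclusion holds because $(t'/t)V_t(z\sqrt{t/t'})$ is a competitor for $t'$.

(d) We have $V_t\ge-t$, while (4.1) gives $V_t/t\le-\prod_j\omega(z_j)+O(1/t)$. As the disc $O$ increases to $\mathbb C$, $\omega\to1$ locally uniformly. □

We use Theorem 4.4.2 of [8] in the following form. If $\phi$ is psh on $\mathbb C^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial u=g$ has a solution with
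$$\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.$$

LEMMA 4.2. *Fix $t,\epsilon>0$, a smooth compactly supported $\chi:\mathbb C^d\to[0,1]$ equal to 1 near a point $x$, and a compact set $K$ disjoint from the support of $\bar\partial\chi$. For $s\ge1$ and $F$ holomorphic near the support of $\chi$, put $J^2=\int|F\bar\partial\chi|^2e^{-2sV_t}$. There is an entire $h$ with $h(x)=F(x)$,*
$$\|h\|_s\le\|\chi F\|_s+Cs^{d/2}J,\qquad|h-\chi F|\le CJe^{s(V_t+\epsilon)}\ \text{ on }K,$$
*where $C$ does not depend on $s$ or $F$.*

PROOF. Solve $\bar\partial u=F\bar\partial\chi$ with the psh weight
$$\phi=2(s-1)V_t-2\operatorname{Re}z^2+2d\log|z-x|=2sV_t+2U_t-2|z|^2+2d\log|z-x|.$$
Since $U_t$ is bounded, $e^{-\phi}(1+|z|^2)^{-2}\ge ce^{-2sV_t}$ everywhere, and $e^{-\phi}\le Ce^{-2sV_t}$ on the support of $\bar\partial\chi$. Hence $\int|u|^2e^{-2sV_t}\le CJ^2$.

The function $h=\chi F-u$ is entire, and $u(x)=0$ because $|z-x|^{-2d}$ is not locally integrable. The norm bound follows from $V_t\le Q$. Near $K$ the function $u$ is holomorphic, and the submean inequality on balls of a small fixed radius gives the last bound. □

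Next we compare norms. Let $\mathcal B_n$ be the set of functions that are holomorphic and bounded by $n$ on the complex $L^{-5}$-neighborhood of $T$. By (3.1), for large $n$ it contains the unit ball of $\mathbb F_s$ for every $s\le L^8$.

LEMMA 4.3. *For large $n$, every $v\in\mathcal B_n$ is within $n^{-2}$ on $T$ of a polynomial of degree at most $L^7$ in each variable. Moreover, $|v|\ge\frac12\|v\|_T-2n^{-2}$ on some subcube of $T$ of side $L^{-15}$. In particular, $\|v\|_T\le L^C(\|v\|_{L_2(T)}+n^{-2})$.*

PROOF. The neighborhood contains a product of Bernstein ellipses of parameter $\exp(cL^{-5})$. The Chebyshev coefficients of $v$ are therefore bounded by $2^dn\exp(-cL^{-5}|k|)$, which gives the first claim. By Markov's inequality for polynomials, the approximation $p$ satisfies $|\nabla p|\le CL^{14}\|p\|_T$ on $T$. Take a subcube containing a point where $|p|$ is maximal. □

LEMMA 4.4. *Let $W$ be the field (1.1) or (2.2), and fix $B\ge d$. For large $n$ there is an event $E_n$ of prior probability at least $1-e^{-L^{d+2}}$ on which $A\le L^4$ and $w$ is holomorphic and bounded by $L^C$ on*
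$$\{|x|\le B,\ |y|\le1/(4(A\vee1))\}.$$
*For the field (1.1), also $|e^{-z^2}w|\le L^Ce^{(A^2+1)Q}$ on $\mathbb C^d$. The same probability bound holds given $A=a$, for every $a\le L^4$.*

PROOF. We have $P(A>L^4)\le e^{-cL^{4d}}$. A centered Gaussian element $Z$ of a Hilbert space satisfies $E\exp(\|Z\|^2/(4E\|Z\|^2))\le\sqrt2$, by diagonalization and Jensen's inequality. Thus $\|Z\|^2\le L^{d+3}E\|Z\|^2$ outside an event of probability at most $\sqrt2e^{-L^{d+3}/4}$.

Both fields extend holomorphically to $|y|<1/2$, with $E|W_z|^2$ bounded for $|y|\le1/3$, by their spectral representations. Apply the preceding bound to $W^a$ in $L_2$ of the set $\{|x|\le B+1,\ |y|\le1/(3(a\vee1))\}$, and then use the submean inequality. For (1.1) we have $E|W^a_z|^2=e^{2a^2Q(z)}$, whence $E\|e^{-z^2}W^a\|_{a^2+1}^2=(a^2+1)^d$. The same bound and (3.1) finish the proof. □

The last lemma concerns a continuous, centered, stationary Gaussian field $X$ with covariance $k(x)=(2\pi)^{-d}\int e^{i\lambda\cdot x}\hat k(\lambda)\,d\lambda$. For a box $S$ let $K_S$ be its covariance operator on $L_2(S)$, and put
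$$I(S,N)=\log\det(1+NK_S),\qquad\iota(N)=(2\pi)^{-d}\int\log(1+N\hat k(\lambda))\,d\lambda.$$
Diagonalization gives

$$E\exp\bigl(-\tfrac N2\|X\|^2_{L_2(S)}\bigr)=e^{-I(S,N)/2},\qquad P\bigl(\|X\|_{L_2(S)}^2\le1/N\bigr)\le e^{(1-I(S,N))/2}.\tag{4.2}$$

LEMMA 4.5. *For all $N,\eta>0$,*
$$I(S,N)\ge|S|\,\iota(N),\qquad I((1+\eta)T,N)\ge I(T,N)+\eta\,\iota(N).$$

PROOF. The first bound is an inequality of Berezin's type [2]. Let $\psi_j$ be an orthonormal eigenbasis of $K_S$, and put $q_j(\lambda)=(2\pi)^{-d}|\int_Se^{i\lambda\cdot x}\psi_j(x)\,dx|^2$. The $q_j$ are probability densities with sum $(2\pi)^{-d}|S|$, and the eigenvalues are $\int\hat kq_j$. Apply Jensen's inequality and sum over $j$.

For the second bound let $S_j=[0,1+j\eta]\times[0,1]^{d-1}$ and $I_j=I(S_j,N)$. The Hadamard–Fischer inequality for positive definite matrices passes to Fredholm determinants by finite-rank approximation, and gives
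$$I(S\cup S',N)+I(S\cap S',N)\le I(S,N)+I(S',N).$$
Take $S=S_j$ and let $S'$ be its translate by $\eta$ in the first coordinate. By stationarity $I_{j+1}+I_{j-1}\le2I_j$ for $j\ge1$. Therefore
$$I_1-I_0\ge\frac{I_j-I_0}j\ge\frac{(1+j\eta)\iota(N)-I_0}j\longrightarrow\eta\,\iota(N).$$
Finally, $I$ increases with the set, and $(1+\eta)T$ contains a translate of $S_1$. □

**5. Proofs of Theorems 3.1 and 3.2.**

5.1. *Proof of Theorem 3.1.* In each case we apply Lemma 4.2 and replace $h(z)$ by $(h(z)+\overline{h(\bar z)})/2$. This takes the real part on $\mathbb R^d$ and does not increase the norm.

(a) Choose $t<t_1<t_2<\tau$, and assume without loss of generality that $\epsilon<t_1-t$. By Lemma 4.1(c) there is a cutoff $\chi$, supported in $D_{t_2}$, that equals 1 near $\overline{D_{t_1}}$. Apply Lemma 4.2 at level $t_1$, with $F=w_0$, $x=0$, $K=\overline{D_t}$ and $\epsilon/2$. On the support of $\bar\partial\chi$ we have $V_{t_1}\ge0$, so that $J\le C$. Also $\|\chi w_0\|_s^2\le Cs^d$. The three bounds follow, since $V_{t_1}\le V_t$ and $V_{t_1}=-t_1$ on $T$.

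(b) Let $t_1=t+\epsilon$. Take $\chi$ supported in a closed ball around $x$ that misses $T$ and on which $V_{t_1}\ge V_t(x)-2\epsilon$. Apply the lemma at level $t_1$, with $F=1$ and $K=T$. Then $J\le Ce^{s(2\epsilon-V_t(x))}$.

Multiply the resulting function by $e^{s(V_t(x)-3\epsilon)}$. For large $s$ the product has norm less than 1, is less than $e^{-st}$ in modulus on $T$, and equals $e^{s(V_t(x)-3\epsilon)}$ at $x$. Add a real multiple of $e_k$, with coefficient at most 2 in modulus, to make the norm 1. As $|k|\to\infty$ the change on $T\cup\{x\}$ tends to zero. This proves (b) with $4\epsilon$ in place of $\epsilon$.

(c) Choose $t<t_1<t'$. Since $U_{t'}(x)=0$, Lemma 4.1(b) shows that $V_{t_1}=Q$ on a closed complex ball around $x$. This ball misses $T$. Take $\chi$ supported in it, and apply the lemma at level $t_1$, with $F(z)=e^{-s(z-x)^2}$, $K=T$ and $\epsilon<t_1-t$.

Because $|F|e^{-sQ}=e^{-s|z-x|^2}$, we have $\|\chi F\|_s\le1$ and $J\le Ce^{-cs}$. For large $s$, and a smaller $c$, we obtain $h(x)=1$, $\|h\|_T<e^{-st}$ and $1\le\|h\|_s\le1+e^{-cs}$. Divide by the norm. □

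5.2. *Proof of Theorem 3.2.* Choose $t<t_1<t_2<\tau$ and put $a_i^2=L/(2t_i)$, so that $a_2<a_1$. Let $I$ and $\iota$ refer to $X=W^{a_1}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_T$. We bound both probabilities in terms of $I(T,n)$, which need not be evaluated.

For $x\in T$, the sum $\sum_{|k|>j}e_k(x)^2$ is the upper tail of a Poisson distribution with mean $2a_1^2|x|^2=O(L)$. It is at most $n^{-2}$ when $j$ is a large multiple of $L$. Hence the eigenvalues beyond the first $CL^d$ have sum at most $n^{-2}$, and

$$\frac{\partial I(T,N)}{\partial\log N}=\sum_j\frac{N\mu_j}{1+N\mu_j}\le CL^d,\qquad N\le n^2.\tag{5.1}$$

As $I(T,1)\le1$, it follows that $I(T,n)\le CL^{d+1}$. It also follows that $I(T,N)=I(T,n)+o(L^{d+1})$ whenever $|\log(N/n)|=O(\log L)$.

*Lower bound.* Let $\tilde P$ have density $\exp(I(T,N)/2-N\|X\|^2_{L_2(T)}/2)$ relative to the law of $X$. By (5.1), $\tilde E\|X\|^2_{L_2(T)}\le CL^d/N$. By Lemma 4.4,
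$$\tilde P(X\notin\mathcal B_n)\le e^{I(T,N)/2-L^{d+2}}\to0.$$
Let $N$ be $n$ times a sufficiently large power of $L$. Then Lemma 4.3 gives $\tilde P(\|X\|_T\le n^{-1/2})\ge1/2$, and therefore
$$P(\|X\|_T\le n^{-1/2})\ge\exp\bigl(-\tfrac12I(T,n)-o(L^{d+1})\bigr).$$
The same bound holds for $W^a$ with $a\le a_1$, because $aT\subset a_1T$.

For $a\in[a_2,a_1]$, Theorem 3.1(a) at level $t_2$ provides $h$ with $\|h-w_0\|_T\le n^{-1/2}$ and $\|h\|_{a^2}^2\le CL^d$. By the Cameron–Martin formula, shifting a symmetric set by $h$ reduces its probability by at most the factor $e^{-\|h\|_{a^2}^2/2}$. Also $P(a_2\le A\le a_1)\ge e^{-CL^{d/2}}$. We conclude that

$$p_n\ge\exp\bigl(-\tfrac12I(T,n)-o(L^{d+1})\bigr)\ge e^{-CL^{d+1}}.\tag{5.2}$$

*Upper bound.* Put $1+\eta=\sqrt{t_1/t}$ and $1/N=4(1+\eta)^d\delta_n^2$. If $a^2\ge L/(2t)$, then $aT\supset a_1(1+\eta)T$. By (4.2) and Lemma 4.5,
$$P(\|W^a\|_T\le2\delta_n)\le P\bigl(\|X\|^2_{L_2((1+\eta)T)}\le1/N\bigr)\le\exp\bigl(\tfrac12-\tfrac12I(T,N)-\tfrac\eta2\iota(N)\bigr).$$
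Here $\hat k(\lambda)=(\pi/a_1^2)^{d/2}e^{-|\lambda|^2/(4a_1^2)}$. For large $n$ we have $N\hat k\ge\sqrt n$ on the ball $|\lambda|^2\le a_1^2L$, whose volume is of order $L^d$. Thus $\iota(N)\ge cL^{d+1}$. Comparison with (5.2) completes the proof. □

**6. Proofs of the main results.**

6.1. *Localization.* This subsection applies to both fields. For (1.1) let $p_n$ be as in Theorem 3.2, and for (2.2) define it with $f$ in place of $w_0$. We use two results from [15] (Theorems 2.1–2.3 and 3.1 there, and the opening paragraph of its Section 2).

- If $w_0$ is the restriction of a member of some $\mathcal A^{\gamma,r}$, then the posterior contracts at rate $L^Cn^{-1/2}$. The distance is the empirical $L_2$-distance in regression, the $L_2$-distance between the success probabilities under the design law in classification, and the Hellinger distance in density estimation.
- For the field (2.2) and $f\in\mathcal A^{\gamma,1}$, we have $P(\|W^A-f\|_T\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ with $\varepsilon_n=CL^{(d+1)/2}n^{-1/2}$.

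The first result applies to every analytic $w_0$, since multiplication by a cutoff of Gevrey order 2 produces an extension in some $\mathcal A^{\gamma,1/2}$. The second, used with $n^2$ in place of $n$, shows that $p_n\ge e^{-CL^{d+1}}$ for (2.2) as well.

For events $B_n$ concerning $(A,w)$ we have the familiar implication

$$\Pi(B_n)\le p_n/n\quad\Longrightarrow\quad\Pi_n(B_n)\to0.\tag{6.1}$$

Indeed, the log likelihood ratio has bounded absolute first moment, uniformly on the set where $\|\bar w-w_0\|_T\le4n^{-1/2}$ and $|\sigma-\sigma_0|\le n^{-1/2}$. This set has prior mass at least $cp_n/\sqrt n$. By Jensen's inequality the denominator in Bayes' formula is at least $e^{-O_P(1)}p_n/\sqrt n$, while the numerator has mean at most $\Pi(B_n)$.

In particular $\Pi_n(E_n)\to1$. On $E_n$ the function $v=\bar w-w_0$ lies in $\mathcal B_n$. Each of the three distances dominates a multiple of the empirical or Lebesgue $L_2$-norm of $|v|\wedge1$. Lemma 4.3 and the design conditions therefore give, for $\delta_n=L^Cn^{-1/2}$,

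$$\Pi_n(E_n')\to1,\qquad E_n'=E_n\cap\{\|\bar w-w_0\|_T\le\delta_n\}.\tag{6.2}$$

On $E_n'$ the difference $w-\bar w$ is a constant bounded by $L^C$. Hence $w$ lies in one of at most $n$ fixed uniform balls of radius $2\delta_n$, and by Anderson's inequality

$$\Pi(E_n'\mid A=a)\le nP(\|W^a\|_T\le2\delta_n).\tag{6.3}$$

6.2. *Inside the horizon.* Let $W$ be the field (1.1). By (6.1)–(6.3) and Theorem 3.2,

$$\Pi_n\bigl(A^2\le L/(2t)\bigr)\to1\qquad\text{for every }t<\tau.\tag{6.4}$$

Choose $t<\tau$ so large that $K\subset H_t$. Put $s=L/(2t)$ and take $h$ from Theorem 3.1(a), with $\epsilon'$ in place of $\epsilon$. On $E_n'\cap\{A^2\le s\}$ the entire function $e^{-z^2}(\bar w-h)$ is bounded by $L^Ce^{(s+1)Q}$ everywhere, and by $L^Ce^{-(s+1)t}$ on $T$. By (3.2) it is bounded by $L^Ce^{(s+1)V_t}$. Adding the bound on $h-w_0$ gives
$$|\bar w(x)-w_0(x)|\le L^Cn^{(V_t(x)+\epsilon')/(2t)},\qquad x\in K.$$
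As $t\uparrow\tau$, $V_t/(2t)\to-\rho$ uniformly on $K$, by Lemma 4.1(a) and (d). This proves Theorem 2.1(i).

6.3. *The bandwidth.* Let $\tau<t<\infty$, and let $\mathcal N(t)$ be the set of $n$ for which $E_n'\cap\{A^2\le L/(2t)\}$ is empty. For large $n\notin\mathcal N(t)$, a member of this event yields an entire function $g_n=e^{-z^2}\bar w$ with
$$|g_n|\le L^Ce^{(L/(2t)+1)Q},\qquad\|g_n-e^{-z^2}w_0\|_T\le L^Cn^{-1/2}.$$
Suppose that $\mathcal N(t)$ is finite. Then (3.2) gives $|g_{2n}-g_n|\le L^Cn^{V_t/(2t)}$ on $D_t$ for all large $n$. Hence $g_{2^j}$ converges locally uniformly on $D_t$, and $e^{z^2}$ times its limit extends $w_0$. This contradicts $t>\tau$.

We can therefore choose $t_j\downarrow\tau$ and increasing $n_j\in\mathcal N(t_j)$. By (6.2) and (6.4), assertion (ii) holds along $\mathcal N=\{n_j\}$.

Now let $w_0=q/p$ for coprime polynomials. Since $t>\tau$, the polynomial $p$ has a zero in $D_t$. The common zeros of $p$ and $q$ have codimension at least two, so there is such a zero $z_0$ with $q(z_0)\ne0$. For $n\notin\mathcal N(t)$, apply (3.2) with $s=L/(2t)+2$ to $e^{-z^2}(pg_n-e^{-z^2}q)$. Evaluation at $z_0$ gives
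$$|e^{-2z_0^2}q(z_0)|\le L^Cn^{V_t(z_0)/(2t)},$$
which fails for large $n$. Thus every $\mathcal N(t)$ contains all large $n$, and (ii) holds along $\mathbb N$.

6.4. *Lower bounds.* We deduce (iii) and (iv) along any sequence for which (ii) holds. Fix $t_0<\tau<t_1<t$, and let
$$\mathcal I_n=\{a>0:\ L/(2t_1)\le a^2\le L/(2t_0)\}.$$
For $a\in\mathcal I_n$ let $h_a$ be given by Theorem 3.1(b) or (c), with $s=a^2$. Then $\|h_a\|_T\le n^{-1/2-\eta}$ for some $\eta>0$. Given $A\in\mathcal I_n$, decompose
$$w=w'+\xi h_A,$$
where under the prior $\xi$ is standard normal and independent of $(A,w',\sigma)$. We claim that the posterior is within total variation distance $o_P(1)$ of a law with this same property.

By (ii), (6.1) and (6.2), the product event
$$\{A\in\mathcal I_n,\ \|\overline{w'}-w_0\|_T\le2\delta_n\}\cap\{|\xi|\le L^{d+2}\}$$
has posterior probability tending to one. On this event a Taylor expansion of the log likelihood $\Lambda_n$ gives, uniformly,

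$$\Lambda_n(w,\sigma)-\Lambda_n(w',\sigma)=\sigma^{-2}\xi\,\Delta_n(h_A)+O\bigl(n\delta_n|\xi|\,\|h_A\|_T\bigr).\tag{6.5}$$

Here $\sigma=1$ outside regression. The linear form $\Delta_n(h)$ is $\sum\varepsilon_ih(x_i)$ in regression and $\sum(h(X_i)-Eh(X_i))$ in density estimation. In classification it is $\sum S_ih(X_i)$, where $S_i$ is the bounded, conditionally centered score at $w_0(X_i)$. The remainder in (6.5) is $O(L^Cn^{-\eta})$.

For fixed $h$ we have $E\Delta_n(h)^2\le Cn\|h\|_T^2$. Expansion in the Legendre basis and the Cauchy–Schwarz inequality give $|\Delta_n(p)|\le O_P(L^C\sqrt n)\|p\|_T$, uniformly over polynomials of degree at most $L^7$ in each variable. Also $|\Delta_n(g)|\le O_P(n)\|g\|_T$, uniformly over all continuous $g$. By Lemma 4.3,
$$\sup_{a\in\mathcal I_n}|\Delta_n(h_a)|=O_P(L^Cn^{-\eta}+n^{-1}).$$
Thus (6.5) is uniformly $o_P(1)$. Conditioned on the product event, the posterior therefore has density $1+o_P(1)$ relative to the product of a law for $(A,w',\sigma)$ and the standard normal law truncated to $|\xi|\le L^{d+2}$. This proves the claim.

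On the same event $\bar w(x)=\overline{w'}(x)+\xi h_A(x)+o(n^{-1/2})$. The standard normal density is less than $1/2$, so for any numbers $u_n>0$,

$$\sup_\theta\Pi_n(|\bar w(x)-\theta|\le u_n)\le\frac{u_n+n^{-1/2}}{\inf_{a\in\mathcal I_n}h_a(x)}+o_P(1).\tag{6.6}$$

For (iii) we may assume that $\rho(x)+\epsilon\le1/2$. Use Theorem 3.1(b), with a small $\epsilon'$ in place of $\epsilon$ and with $t_0,t$ close to $\tau$. Then
$$h_a(x)\ge n^{(V_t(x)-\epsilon')/(2t_0)}\ge n^{-\rho(x)-\epsilon/2},$$
and (6.6) gives (iii).

For (iv), the inclusion $D_{t'}\subset\sqrt{t'/\tau}\,D_\tau$ shows that $x\notin H_{t'}$ for some $t'>\tau$. Take $t<t'$ and use Theorem 3.1(c). Now $1-n^{-c}\le h_a(x)\le1$, and (6.6) gives the second assertion of (iv). Under the prior, given $A\in\mathcal I_n$, the variable $w'(x)$ is centered normal with variance $1-h_A(x)^2\le2n^{-c}$. By (6.1), $|w'(x)|\le1/L$ with posterior probability tending to one. Hence $w(x)-\xi\to0$ under the posterior, and the first assertion follows from the claim. This completes the proof of Theorem 2.1. □

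6.5. *Proof of Theorem 2.2.* First let $d=1$. Fix $\ell$ and put $t=t(\ell)$. For $\zeta=\alpha+i\beta$, with sums over odd $k\ge1$, define
$$Z(\zeta)=m\sum\frac{\cosh k\zeta}{\sinh^2k\ell},$$
$$G(\zeta)=4m\sum\frac{\sinh k(\ell-\zeta)}{\sinh k\ell}=\frac{2m}{\sinh\zeta}-4m\sum(\coth k\ell-1)\sinh k\zeta.$$
The first series for $G$ converges for $0<\alpha<2\ell$, and the other two series converge for $|\alpha|<2\ell$. On the line $\alpha=\ell$,

$$\operatorname{Im}Z=m\sum\frac{\sin k\beta}{\sinh k\ell},\qquad G=-4i\operatorname{Im}Z.\tag{6.7}$$

The last sum is a positive multiple of Jacobi's function sn with nome $e^{-2\ell}$, rescaled to period $2\pi$ ([17], Section 22.6). Its derivative is therefore positive for $|\beta|<\pi/2$.

*The map $Z$ is conformal.* Consider the rectangle $\mathcal R=\{0<\alpha<\ell,\ |\beta|<\pi/2\}$. The harmonic function $\operatorname{Re}Z'=\partial_\beta\operatorname{Im}Z$ is positive on the side $\alpha=\ell$ and zero on the other three sides. Hence it is positive in $\mathcal R$. Integration along segments shows that $Z$ separates any two points of $\overline{\mathcal R}$ that do not lie together on one of those three sides.

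By Hopf's lemma and the Cauchy–Riemann equations, $\operatorname{Im}Z'$ increases strictly from 0 along the path $0\to i\pi/2\to\ell+i\pi/2$. Along this path $Z$ thus moves monotonically from $1/2$ to 0, and then up the imaginary axis. By symmetry, $Z$ is injective on $\overline{\mathcal R}$, and $\operatorname{Re}Z>0$ in $\mathcal R$. Since $Z(\zeta+i\pi)=-Z(\zeta)$, it maps the cylinder $\{0<\alpha<\ell\}/2\pi i\mathbb Z$ conformally onto $\Omega\setminus T$, where $\Omega$ is bounded by the analytic Jordan curve $Z(\ell+i\mathbb R)$.

*Identification of $V_t$.* The product $GZ'$ has no poles for $|\alpha|<2\ell$, and $G\,dZ$ is purely imaginary on $\alpha=0$. Hence
$$V(Z(\zeta))=-t+\operatorname{Re}\int_0^\zeta GZ'$$
defines a continuous function on $\overline\Omega$ that is harmonic off $T$ and equals $-t$ on $T$. Its gradient is given by $\partial_xV-i\partial_yV=G$. By (6.7), $\nabla V=\nabla Q$ on $\partial\Omega$, so $V-Q$ is constant there. The averages over $\beta$ of $V$ and $Q$ on this curve are
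$$-t+2\ell m^2\sum\frac{k\cosh k\ell}{\sinh^3k\ell}\qquad\text{and}\qquad m^2\sum\frac1{\sinh^2k\ell}.$$
They agree by the definition of $t(\ell)$. Extending $V$ by $Q$ outside $\Omega$ therefore gives a function that is $C^1$ and subharmonic off $T$. By the minimum principle $V\ge-t$, so the submean inequality holds on $T$ as well.

The function $\operatorname{Re}G$ vanishes on $\partial\mathcal R\setminus\{0\}$, and $G=2m/\zeta+O(|\zeta|)$ near 0. Thus $\partial_xV=\operatorname{Re}G>0$ in $\mathcal R$. It follows that $Q-V$ decreases strictly with $|x|$ along horizontal segments in $\Omega\setminus T$. Since it vanishes on $\partial\Omega$, it is positive in $\Omega$.

Hence $V$ is a competitor. By the maximum principle in $\Omega\setminus T$ it dominates every competitor, so $V=V_t$. Therefore
$$H_t=\Omega\cap\mathbb R=(-Z(\ell),Z(\ell)),\qquad Z(\ell)=\tfrac12+R(\ell).$$

Dominated convergence and a Riemann sum give, as $\ell\downarrow0$,
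$$m\sim\frac{4\ell^2}{\pi^2},\qquad t(\ell)\sim\frac{2\ell^2}{\pi^2},\qquad R(\ell)\sim\frac m{2\ell}\int_0^\infty\frac{du}{1+\cosh u}\sim\frac{2\ell}{\pi^2}.$$
Also $t(\ell)\to\infty$ as $\ell\to\infty$. The value $t$ determines $\Omega=\{V_t<Q\}$, and hence determines $\ell$ through the conformal modulus of $\Omega\setminus T$. So the continuous function $t(\cdot)$ is an increasing bijection. By Lemma 4.1(c) and (d), so is $R(\cdot)$. This proves the theorem for $d=1$, including the asymptotic form of $\vartheta$.

*Higher dimensions.* Write $V^{(1)}_t$ for the one-dimensional envelope, with $V_0^{(1)}=Q$, and let $\vartheta_j=\vartheta(|x_j|-1/2)$. If $\sum\vartheta_j\ge t$, choose $0\le t_j\le\vartheta_j$ with sum $t$. The competitor $\sum_jV^{(1)}_{t_j}(z_j)$ vanishes at $x$, so $x\notin H_t$.

Conversely, suppose that $\sum\vartheta_j<t$ and $x\notin T$. Choose $\vartheta_j<t_j'<t_j$ with $\sum t_j<t$. On the one-dimensional space $\mathbb F_s$ consider the positive operator with quadratic form $\int_{-1/2}^{1/2}|g|^2$, and let $P_j$ be its spectral projection for $[0,e^{-2st_j}]$.

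By Lemma 4.3 with $n=\lceil e^{st}\rceil$, for large $s$ every unit vector $g$ in the range of $P_j$ is bounded by $e^{-st_j'}$ on the interval. By (3.2),
$$|g(x_j)|\le\exp\bigl(sV^{(1)}_{t_j'}(x_j)\bigr)\le e^{-cs}.$$
Equivalently, $\|P_jk_{x_j}\|_s\le e^{-cs}$, where $k_{x_j}$ is the reproducing kernel at $x_j$, a unit vector.

The $d$-dimensional space is the tensor product of the one-dimensional ones. Put $P=\bigotimes_j(1-P_j)$ and $k_x=\bigotimes_jk_{x_j}$, so that $\|(1-P)k_x\|_s\le de^{-cs}$. If $\|h\|_s=1$ and $\|h\|_T\le e^{-st}$, then
$$\|Ph\|_s\le e^{s\sum t_j}\|h\|_{L_2(T)}\le e^{-cs}.$$
Hence $|h(x)|\le(d+1)e^{-cs}$. Theorem 3.1(b) now forces $V_t(x)<0$. □

6.6. *Proof of Corollary 2.3.* By Fourier inversion and the Cauchy–Schwarz inequality, members of $\mathcal A^{\gamma,r}$ are entire for $r>1$, and holomorphic on $|y|<\gamma/2$ for $r=1$. Lemma 4.1(a) gives $D_t\subset\{|y|<\sqrt{t/8}\}$. This proves the first sentence, and shows that $\tau\ge8b^2$ for $\bar f_b$. Since $f_b$ is not entire, $\tau<\infty$.

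For the upper bound on $\tau$, consider the subharmonic function $V_t^{(1)}-(\sqrt{8t}\,y-t)$ on the rectangle $[-1/2,1/2]\times[0,\sqrt{t/2}]$. It is nonpositive on the horizontal sides and at most $t$ on the vertical sides. As $t\downarrow0$, the harmonic measure of the vertical sides tends to zero uniformly on the line $x=0$. For $t=8(1+\epsilon)b^2$ and small $b$ we obtain
$$V_t(ib,0,\ldots,0)\le V^{(1)}_t(ib)\le\sqrt{8t}\,b-t+o(t)<0.$$
Thus $D_t$ contains a pole of $f_b$, and $\tau\le t$. Hence $\tau\sim8b^2$.

By Theorem 2.2, for small $b$ the set $H_\tau$ lies between two neighborhoods of $T$ whose radii are both asymptotic to $\sqrt{2\tau}/\pi\sim4b/\pi$. Theorem 2.1(i) and (iv) complete the proof. □

6.7. *Proof of Theorem 2.4.* For the rescaled field (2.2) we have $\hat k(\lambda)=c_da^{-d}e^{-|\lambda|/a}$. Put $N=(2\delta_n)^{-2}$. For large $n$ and $1\le a\le L^4$ we have $N\hat k\ge\sqrt n$ on $|\lambda|\le aL/4$, and so $\iota(N)\ge ca^dL^{d+1}$. By (4.2), Lemma 4.5 and (6.3), for $M\ge1$,
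$$\Pi(E_n'\cap\{A>M\})\le2n\exp(-cM^dL^{d+1}).$$
Since $p_n\ge e^{-CL^{d+1}}$, (6.1) and (6.2) show that $\Pi_n(E_n'\cap\{A\le M\})\to1$ for a sufficiently large constant $M$.

Given $K$, choose $B$ in Lemma 4.4 large at the outset, and then a sufficiently thin rectangle $O$ with $K\cup T\subset O^d$. On the preceding event $\bar w-w_0$ is holomorphic and bounded by $L^C$ on $O^d$, and bounded by $L^Cn^{-1/2}$ on $T$. Applying (4.1) to its log modulus gives
$$|\bar w(x)-w_0(x)|\le L^Cn^{-\frac12\prod_j\omega(x_j)},\qquad x\in K.$$
The product is bounded away from zero on $K$. □
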